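# Sharp stochastic separation theorems for granules of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corrector of an Artificial Intelligence (AI) system must separate a new cluster of errors from many old clusters without retraining. How many old clusters can it tolerate? Gorban, Grechuk, Mirkes, Stasenko and Tyukin proved that Fisher's discriminant tolerates exponentially many ellipsoids with decaying semi-axes, and asked for better estimates. We find the exact exponent, for clusters of arbitrary shape with given radius and mean width. Fisher's discriminant is optimal among rules that ignore the data distribution, but not among all rules. A one-shot discriminant built from a monotone transport map achieves the same asymptotic worst-case margin as the best hyperplane chosen with knowledge of all the clusters. It also gives a criterion of separability for arbitrary distributions in a ball. Finally, for every isotropic log-concave distribution of centres, exponentially many clusters of bounded radius and small mean width are one-shot separable with a dimension-free margin.

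**Keywords:** blessing of dimensionality; clusters; separability; discriminant; mean width; optimal transport

## 1. Introduction

### 1.1. Correctors and Clusters of Errors

A corrector is a small classifier attached to a legacy AI system to recognise situations in which that system fails. Both errors and correct decisions tend to form clusters. In [1], a cluster is modelled by a compact set, a *granule*. A new granule with a random centre $x$ in the unit ball $\mathbb B_n$ has to be separated from $N$ old ones.

The main separation result of [1], Theorem 4, treats ellipsoids whose semi-axes are bounded by a sequence $d_1>d_2>\dots$ tending to zero, or to a sufficiently small limit. If the density of $x$ is at most $\rho_{\max}$, then Fisher's functional $(x,\cdot)$ fails with probability at most $N\rho_{\max}V_n\,a\exp(-bn)$, where $V_n$ is the volume of $\mathbb B_n$. The authors point out that their estimates are not sharp. Three questions remain:

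- Which properties of the shape matter?
- What is the true exponent?
- Which distributions of centres allow separation?

### 1.2. One-Shot Separation

A discriminant is *one-shot* if it is chosen without looking at the old granules. As in [4], it may depend on the data distribution. We show that this restriction costs nothing in the asymptotic worst case.

For example, take the ellipsoids of [1] with $d_i\to0$, and the usual density condition
$$\rho(x)\le \frac{C}{r^nV_n},\qquad 0<r\le1,\quad C\ge 1. \tag{1}$$
The largest number of old granules from which separation can be guaranteed is
$$N=\left(1-\frac{r^2}{(1+d_1)^2}\right)^{-n/2+o(n)}. \tag{2}$$
A one-shot rule attains (2), and no choice of hyperplane exceeds it. This number is exponential for every $r>0$. In contrast, Fisher's discriminant can fail against a single granule once $(1+2d_1)\sqrt{1-r^2}>1$.

### 1.3. Bibliographic Comments

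- *Separation of points.* Fisher separability under (1) was proved in [2], and optimal estimates for many distributions are in [3]. Linear separability of exponentially many points follows from bounds on volumes of convex hulls [2,6], but the hyperplane then depends on all the points.
- *Log-concave data.* In this class Fisher's discriminant handles $\exp(b\sqrt n)$ points, and the power $1/2$ is optimal [2,3]. Grechuk, Gorban, Mirkes and Tyukin [4] recently proved one-shot separability of exponentially many points, using half-space depth (see also [5]) and the slicing theorem [19]. This is the closest predecessor of our Theorem 4, which treats extended granules and gives a Euclidean margin.
- *Separation of clusters.* The role of Gaussian width is familiar from compressive classification [7] and the statistical mechanics of object manifolds [8]. Two classes of bounded total variance are studied in [9]. We know of no earlier exact exponent for the granular model. Lemma 1 is a sharp form of a standard isoperimetric estimate; compare [10].
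- *Borrowed tools.* Monotone maps are due to Brenier and McCann [11], and were used to define multivariate signs in [12]. The use of couplings to study Gaussian suprema goes back to Fernique [13]. A link between transport and the Santaló inequality appears in [14]. Volume bounds for centroid bodies are a standard way to find directions with light tails [15]. Our contribution is to turn these tools into separation rules and prove matching converses.

### 1.4. The Structure of the Paper

Section 2 describes the model. Section 3.1 proves Theorem 4 of [1] for arbitrary shapes, with the best exponent. Section 3.2 introduces the transport discriminant, and Section 3.3 proves its optimality. Section 3.4 treats log-concave centres. Sections 4 and 5 contain the conclusions and discussion. The published results we use are stated in Appendix A as (A1)–(A8).

## 2. Granules of Arbitrary Shape

Let $n\ge3$ and let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^{n-1}$. The support function and the mean half-width of a non-empty set $K$ are
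$$h_K(u)=\sup_{y\in K}(u,y),\qquad W(K)=\int h_K\,d\sigma .$$

**Definition 1.** Let $0\le w\le d$. A *$(d,w)$-shape* is a non-empty compact set $K\subset d\,\mathbb B_n$ with $W(K)\le w$.

Note that:

- If $K$ is a $(d,w)$-shape, then so is $-K$, and $h_K$ is $d$-Lipschitz.
- An ellipsoid with semi-axes $a_i$ has $W\le(\frac1n\sum a_i^2)^{1/2}$. So the ellipsoids of [1] with $d_i\to0$ are $(d_1,o(1))$-shapes.
- The convex hull of $m$ points of $d\,\mathbb B_n$ has $W\le d\sqrt{2\ln m/n}$. Such a set need not fit in any ellipsoid with decaying axes; the cross-polytope is an example.

In Sections 3.1–3.3 the old granules are $G_j=z_j+K_j$, $j=1,\dots,N$, with arbitrary non-random centres $z_j\in\mathbb B_n$ and $(d,w)$-shapes $K_j$. Their union is $D$. The new granule is $S_x=x+K_0$, where $K_0$ is a $(d_0,w_0)$-shape and $x$ has a law $\mu$ on $\mathbb B_n$. The shape $K_0$ is non-random unless stated otherwise.

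**Definition 2.** The *gap* in a unit direction $u$ is
$$\Gamma(u)=\min_{x'\in S_x}(u,x')-\max_{z'\in D}(u,z')=(u,x)-h_{-K_0}(u)-h_D(u). \tag{3}$$

Thus $(u,\cdot)$ strictly separates $S_x$ from $D$ exactly when $\Gamma(u)>0$.

Put $\beta=\arcsin(w/d)$ and $\kappa=d/\sqrt{n-1}$. For $c\in[0,1]$ define
$$g(c)=d\sin\min\{\beta+\arccos c,\ \pi/2\},\qquad f(c)=\sqrt{1-c^2}+g(c),$$
with $g=0$ if $d=0$. The function $g$ is non-increasing, $f$ is strictly decreasing, both are continuous, and $f(1)=g(1)=w$. If $w=0$, then $f(c)=(1+d)\sqrt{1-c^2}$. We write $g_0,\kappa_0$ for the same quantities formed from $d_0,w_0$.

Finally, the spherical cap with axis $v$ and base radius $c$ is
$$\operatorname{Cap}(v,c)=\{u\in\mathbb S^{n-1}:(u,v)\ge\sqrt{1-c^2}\}.$$

## 3. Stochastic Separation of Granules

### 3.1. Fisher Separability

**Theorem 1.** *Let $K_0$ be a possibly random $(d,w)$-shape, and let the conditional density of $x$ given $K_0$ be at most $\rho_{\max}$. Let $c,\varsigma\in(0,1)$ and $\varepsilon=f(c)+\kappa$. With probability at least*
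$$1-\rho_{\max}V_n\left[(N+1)c^{n-1}+(1-\varsigma)^{n/2}\right],$$
*all $z'\in D$ and $x'\in S_x$ satisfy*
$$(x,z')\le\varepsilon,\qquad (x,x')\ge(x,x)-\varepsilon,\qquad (x,x)\ge1-\varsigma. \tag{4}$$
*The base $c$ is optimal: for uniform $x$ and a suitable single old granule, the first inequality fails with probability $c^{\,n+o(n)}$.*

The proof rests on a deviation estimate and a description of its extremal case.

**Lemma 1.** *Let $K$ be a $(d,w)$-shape, $z\in\mathbb B_n$ and $c\in(0,1]$. Then*
$$\sigma\{h_K>g(c)+\kappa\}\le\tfrac12c^{n-1},\qquad \sigma\{h_{z+K}>f(c)+\kappa\}\le c^{n-1}.$$

*Proof.* The first bound is trivial if $d=0$, so let $d>0$. By (A2), the variance of $h_K$ is at most $\kappa^2$. Cantelli's inequality gives $\sigma(A)\ge1/2$ for $A=\{h_K\le w+\kappa\}$.

By (A1) and (A2), every $u$ outside a set of measure at most $\frac12c^{n-1}$ can be written as
$$u=u_0\cos t+u_1\sin t,\qquad u_0\in A,\quad u_1\perp u_0,\quad \|u_1\|=1,\quad 0\le t\le\arccos c .$$
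Take $y\in K$ and put $s=(u_0,y)\le w+\kappa$. Then
$$(u,y)\le s\cos t+\sqrt{d^2-s^2}\,\sin t .$$
If $s\le w$, write $s=d\sin\beta'$ with $-\pi/2\le\beta'\le\beta$. The right-hand side equals $d\sin(\beta'+t)\le g(c)$. If $s>w$, it is at most
$$\kappa+w\cos t+\sqrt{d^2-w^2}\sin t=\kappa+d\sin(\beta+t)\le\kappa+g(c).$$
This proves the first bound. For the second, add the estimate $\sigma\{(u,z)>\sqrt{1-c^2}\}\le\frac12c^{n-1}$ from (A1). ∎

**Lemma 2.** *For a unit vector $v$, let $K(v)$ be the set of vectors of length $d$ that make an angle at most $\beta$ with $v$ (and $K(v)=\{0\}$ if $d=0$). Then $K(v)$ is a $(d,w)$-shape, and on $\operatorname{Cap}(v,c)$*
$$h_{K(v)}\ge g(c),\qquad h_{v+K(v)}\ge f(c).$$

*Proof.* If $(u,v)=\sin\lambda$ with $|\lambda|\le\pi/2$, then $h_{K(v)}(u)=d\sin\min\{\beta+\lambda,\pi/2\}$. On the cap $\lambda\ge\arccos c$, which gives both inequalities. For $\lambda\ge0$ put $\lambda'=\min\{\lambda,\pi/2-\beta\}$. Then
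$$h_{K(v)}(u)+h_{K(v)}(-u)\le d\sin(\beta+\lambda')+d\sin(\beta-\lambda')=2w\cos\lambda'\le2w .$$
Integration gives $W(K(v))\le w$. ∎

*Proof of Theorem 1.* Condition on $K_0$ and put $u=x/\|x\|$. The law of $u$ is at most $\rho_{\max}V_n\sigma$. By Lemma 1, both $h_D(u)\le\varepsilon$ and $h_{-K_0}(u)\le\varepsilon$ hold outside an event of probability at most $\rho_{\max}V_n(N+1)c^{n-1}$. Since $\|x\|\le1$, they imply the first two inequalities in (4). The third fails on a ball of volume $V_n(1-\varsigma)^{n/2}$.

For optimality, take $G_1=v+K(v)$ and any $c'\in(0,c)$. For large $n$ we have $(1-1/n)f(c')>\varepsilon$. By Lemma 2, the first inequality in (4) fails whenever $\|x\|\ge1-1/n$ and $u\in\operatorname{Cap}(v,c')$. For uniform $x$, this has probability at least $(c')^{n-1}/(4n)$ by (A1). Let $c'\uparrow c$. ∎

For ellipsoids with $d_i\to0$ and fixed $\varepsilon<1+d_1$, Theorem 1 gives the base
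$$\left(1-\varepsilon^2/(1+d_1)^2\right)^{1/2}+o(1).$$
This is optimal among such ellipsoids too, because one centred at $v$ can contain $(1+d_1)v$. The estimate in [1] deteriorates with the number of long axes, whereas the true exponent depends on the longest axis alone.

### 3.2. The Transport Discriminant

In Theorem 1 the number $N$ is multiplied by $\rho_{\max}V_n$, which may be exponentially large. The reason is that $x/\|x\|$ can be concentrated on bad directions. We remove this factor by using a direction that is exactly uniform.

**Definition 3.** Random vectors $x,\theta$ are *monotonically coupled* if almost surely $\theta$ is a subgradient at $x$ of a fixed proper lower semicontinuous convex function $\varphi$. If $x\sim\mu$ and $\theta\sim\sigma$, we call $(\theta,\cdot)$ the *transport discriminant*.

Such a coupling always exists (A5). If $\mu$ has a density, then $\theta=\nabla\varphi(x)$ is a function of $x$; otherwise the rule may be randomised. For a rotation-invariant density, $\varphi(x)=\|x\|$ and we recover Fisher's direction.

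We measure the concentration of $\mu$ by
$$\Phi_\mu(s)=\sup\{\mu(A):A\subset\mathbb B_n\text{ non-empty and compact},\ W(A)\le s\},$$
with $\Phi_\mu(s)=0$ for $s<0$. If $\mu$ has a density bounded by $\rho_{\max}$, then Urysohn's inequality (A3) gives
$$\Phi_\mu(s)\le\rho_{\max}V_ns^n,\qquad s\ge0. \tag{5}$$

**Theorem 2.** *Let $\mu$ be any Borel probability measure on $\mathbb B_n$. For all $s\ge0$, $c\in(0,1]$ and $\eta>0$, the transport discriminant satisfies*
$$\Gamma(\theta)\ge s-w_0-f(c)-\kappa-(1+d_0)\eta$$
*with probability at least*
$$1-\Phi_\mu(s)-Nc^{n-1}-2e^{-(n-1)\eta^2/2}.$$

We need to know that $\theta$, although uniform, remains correlated with $x$. The following lemma provides this.

**Lemma 3.** *Let $x\sim\mu$ and $\theta$ be monotonically coupled, with arbitrary laws on $\mathbb R^n$. For each $\delta\in(0,1)$ there is a closed convex set $A$ such that*
$$\mu(A)\ge\delta,\qquad \mathbf P\big((\theta,x)<h_A(\theta)\big)\le\delta .$$

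*Proof.* The value $\varphi(x)$ is almost surely finite. Choose $m$ with $\mathbf P(\varphi(x)<m)\le\delta\le\mathbf P(\varphi(x)\le m)$, and put $A=\{\varphi\le m\}$. If $\varphi(x)\ge m$, then every $y\in A$ satisfies
$$(\theta,y-x)\le\varphi(y)-\varphi(x)\le0 .$$
Hence $h_A(\theta)\le(\theta,x)$ on this event. ∎

*Proof of Theorem 2.* We may assume $\Phi_\mu(s)<1$. Take $\delta\in(\Phi_\mu(s),1)$ and the set $A$ from Lemma 3. The compact set $A'=A\cap\mathbb B_n$ has measure greater than $\Phi_\mu(s)$, so $W(A')>s$. Its support function is 1-Lipschitz and $\theta\sim\sigma$. By (A2),
$$\mathbf P\big((\theta,x)<s-\eta\big)\le\delta+\sigma\{h_{A'}<s-\eta\}\le\delta+e^{-(n-1)\eta^2/2}.$$
By (A2) and Lemma 1,
$$\mathbf P\big(h_{-K_0}(\theta)>w_0+d_0\eta\big)\le e^{-(n-1)\eta^2/2},\qquad \mathbf P\big(h_D(\theta)>f(c)+\kappa\big)\le Nc^{n-1}.$$
Substitute these three estimates in (3) and let $\delta\downarrow\Phi_\mu(s)$. ∎

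A random shape $K_0$, as in [1], is handled by applying the theorem to the conditional law of $x$ given $K_0$.

The customary hypothesis of separation theorems is that sets of small *volume* are improbable. For granules, the right hypothesis is that sets of small *mean width* are improbable.

**Corollary 1.** *Let $\mu_n$ be probability measures on $\mathbb B_n$, and put $R=\sup\{s:\Phi_{\mu_n}(s)\to0\}$. Fix $d,w,d_0,w_0$.*

*(a) If $w+w_0<R$, there are $q<1$ and $\gamma>0$ such that, for any granules with $N\le q^{-n}$, we have $\mathbf P(\Gamma(\theta)\ge\gamma)\to1$.*

*(b) If $w+w_0>R$ and $d,d_0\ge1$, there are shapes for which $S_x$ intersects a single old granule with probability not tending to zero.*

*Proof.* (a) Since $f(1)=w$, we can choose $s<R$ and $c<q<1$ with $s-w_0-f(c)>0$. Apply Theorem 2 with a small fixed $\eta$.

(b) Put $s=w+w_0>0$ and $\lambda=w/s$. There are compact sets $A_n\subset\mathbb B_n$ with $W(A_n)\le s$ and $\mu_n(A_n)\not\to0$. Take $z_1=0$, $K_1=\lambda A_n$ and $K_0=-(1-\lambda)A_n$. If $x\in A_n$, then $\lambda x\in G_1\cap S_x$. ∎

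### 3.3. The Exact Number of Separable Granules

Fix $r,q\in(0,1]$, $C\ge1$ and the shape parameters. Call a configuration *admissible* if $\mu$ satisfies (1) and $1\le N\le q^{-n}$. Define
$$\Gamma_*=r-w_0-f(q),\qquad \Gamma_F=\min_{r\le t\le1}\big[t-g_0(r/t)-f(qr/t)\big].$$

**Theorem 3.** *For each $\varepsilon>0$ there is $b>0$ such that the following statements hold for all large $n$.*

*(a) In every admissible configuration, $\Gamma(\theta)\ge\Gamma_*-\varepsilon$ with probability at least $1-e^{-bn}$.*

*(b) In some admissible configuration, almost surely $\Gamma(u)\le\Gamma_*+\varepsilon$ for all unit vectors $u$.*

*(c) In every admissible configuration, $\Gamma(x/\|x\|)\ge\Gamma_F-\varepsilon$ with probability at least $1-e^{-bn}$.*

*(d) For every Borel map $U:\mathbb B_n\to\mathbb S^{n-1}$, there is an admissible configuration in which almost surely $\Gamma(U(x))\le\Gamma_F+\varepsilon$.*

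*Proof.* We may assume $\varepsilon<r$.

(a) In Theorem 2 take $s=r-\varepsilon/4$, $\eta=\varepsilon/(4+4d_0)$, and $c<q$ with $f(c)<f(q)+\varepsilon/4$. For large $n$ we have $\kappa<\varepsilon/4$. By (5), the probability of failure is at most
$$C(s/r)^n+c^{-1}(c/q)^n+2e^{-(n-1)\eta^2/2},$$
which is exponentially small.

(b) Let $\mu$ be uniform on $r\mathbb B_n$ and let $K_0=w_0\mathbb B_n$. If $q=1$, take $G_1=w\mathbb B_n$. If $q<1$, choose $c\in(q,1)$ with $f(c)>f(q)-\varepsilon$. By (A4), for large $n$ the sphere is covered by at most $q^{-n}$ caps $\operatorname{Cap}(v_j,c)$. Take $G_j=v_j+K(v_j)$ and use Lemma 2. In both cases $h_D\ge f(q)-\varepsilon$ on the whole sphere, and (3) gives the claim.

(c) The number $\Gamma_F$ is continuous in $r$. Choose $r'\in(0,r)$ for which the corresponding number exceeds $\Gamma_F-\varepsilon/2$. Let $n$ be so large that $\kappa+\kappa_0<\varepsilon/2$. Write $x=tu$ with $\|u\|=1$. For $t\ge r'$, the inequality $\Gamma(u)\ge\Gamma_F-\varepsilon$ can fail only if
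$$h_{-K_0}(u)>g_0(r'/t)+\kappa_0\quad\text{or}\quad h_D(u)>f(qr'/t)+\kappa .$$
By Lemma 1, these directions have measure at most
$$\tfrac12(r'/t)^{n-1}+q^{-n}(qr'/t)^{n-1}\le\tfrac2q(r'/t)^{n-1}.$$
In polar coordinates, the probability of failure is therefore at most
$$\frac C{r^n}\left[(r')^n+\int_{r'}^1nt^{n-1}\,\frac2q\Big(\frac{r'}t\Big)^{n-1}dt\right]\le C\Big(\frac{r'}r\Big)^n\Big(1+\frac{2n}{qr'}\Big).$$

(d) Let $t$ attain the minimum defining $\Gamma_F$. If $t=r$, then $\Gamma_F=\Gamma_*$ and (b) applies. Otherwise choose $c_0\in(r/t,1)$ and $c_1\in(qc_0,1)$ so close to $r/t$ and $qr/t$ that
$$t-g_0(c_0)-f(c_1)<\Gamma_F+\varepsilon .$$
Put $E_v=\{x\in t\mathbb B_n:U(x)\in\operatorname{Cap}(v,c_0)\}$. By Fubini's theorem and (A1), for large $n$,
$$\int\operatorname{vol}(E_v)\,d\sigma(v)\ge V_nt^n\frac{c_0^{n-1}}{2n}\ge V_nr^n .$$
Fix $v$ with $\operatorname{vol}(E_v)\ge V_nr^n$, and let $\mu$ be uniform on $E_v$. Then (1) holds.

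Let $-K_0$ be the shape $K(v)$ with parameters $d_0,w_0$. Cover $\operatorname{Cap}(v,c_0)$ by at most $q^{-n}$ caps $\operatorname{Cap}(v_j,c_1)$. One cap suffices if $c_1\ge c_0$; otherwise use (A4) and $c_0/c_1<1/q$. Take $G_j=v_j+K(v_j)$, with parameters $d,w$. For every $x\in E_v$, Lemma 2 and (3) give $\Gamma(U(x))\le t-g_0(c_0)-f(c_1)$. ∎

Note that:

- If $w+w_0<r$, separation can be guaranteed when $f(q)<r-w_0$ and cannot be guaranteed when $f(q)>r-w_0$. The radius $d_0$ of the new granule plays no role.
- If $w+w_0\ge r$, the balls $w\mathbb B_n$ and $x+w_0\mathbb B_n$ intersect for every $x\in r\mathbb B_n$.
- We have $\Gamma_F<\Gamma_*$ whenever $r<1$ and $d_0>w_0$. Indeed, $g_0(r/t)-w_0$ is of order $\sqrt{t-r}$ as $t\downarrow r$, while $f(qr/t)\ge f(q)$.
- For ellipsoids with $d_i\to0$, the theorem holds with $d=d_0=d_1$ and $w=w_0=0$. Parts (a) and (c) follow by continuity in $w,w_0$. In (b) and (d) the extremal shapes are single points, and enlarging them to ellipsoids only reduces the gap. This proves (2).

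**Table 1.** Threshold base $1/q$ for the number $q^{-n}$ of elliptic granules with $d_1=1$ and $d_i\to0$. The first row is $r(1-\vartheta^2)^{-1/2}$ with $\vartheta=1/(2+2\sqrt2)$, an upper limit for what the estimate in Theorem 4 of [1] yields. A dash means that no guarantee is obtained even for one granule.

| $r$ | 1 | 0.99 | 0.95 | 0.9 | 0.5 |
|---|---|---|---|---|---|
| Estimate in [1] | 1.022 | 1.012 | – | – | – |
| Fisher's discriminant, exact | 1.155 | 1.096 | 1.012 | – | – |
| Transport discriminant, exact and optimal | 1.155 | 1.151 | 1.136 | 1.120 | 1.033 |

### 3.4. Granules with Log-Concave Centres

We now drop the assumption of bounded support. Let $X$ have a log-concave density $\rho$ and be *isotropic*, that is, centred with identity covariance. Then $X/\sqrt n$ has unit mean square length. We separate every granule from all the others.

**Theorem 4.** *There is a universal constant $\omega>0$ with the following property. For every isotropic log-concave law $\mu$ on $\mathbb R^n$ there is a Borel map $U:\mathbb R^n\to\mathbb S^{n-1}$, depending only on $\mu$, for which the statement below holds.*

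*Let $X_1,\dots,X_N$ be pairwise independent with law $\mu$. Let $S_j=X_j/\sqrt n+K_j$, where the $K_j$ are arbitrary non-random $(d,w)$-shapes with $w\le\omega$. Then, with probability at least*
$$1-3N^2\exp\Big(-\frac{\omega n}{1+d^2}\Big),$$
*we have $(U(X_i),x'-z')\ge\omega$ for all $i\ne j$, $x'\in S_i$ and $z'\in S_j$.*

In some directions $X$ may have only exponential tails. We therefore transport $\mu$ onto a measure supported on directions with controlled moments. Below, $C_1,C_2,C_3$ are universal constants, $C_1$ being the one in (A6). The symbol $\|\cdot\|_p$ denotes the $L_p$ norm of a random variable, and $\xi$ is a standard Gaussian vector independent of $X\sim\mu$.

**Lemma 4.** *For each $p\in[2,n]$ there is an origin-symmetric convex body $L$ such that*
$$\|v\|\le C_2\sqrt n,\qquad \|(v,X)\|_p\le\sqrt{2np}\qquad\text{for all }v\in L, \tag{6}$$
*and the law $\nu$ of $\xi$ conditioned on $L$ has density at most $C_3^n$.*

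*Proof.* The vector $Y=(X+\xi)/\sqrt2$ is isotropic and log-concave. With the notation of (A6), put
$$L=\{v:\|(v,Y)\|_p\le\sqrt{np}\}=\sqrt{np}\,Z_p(Y)^\circ .$$
By (A6) and (A7), $\operatorname{vol}(L)^{1/n}$ is at least a universal positive multiple of $\sqrt{np}\cdot n^{-1}\cdot\sqrt{n/p}=1$.

The vectors $X$ and $\xi$ are independent and centred. By Jensen's inequality, both $\|(v,X)\|_p$ and $\|(v,\xi)\|_p$ are at most $\|(v,X+\xi)\|_p$, which is at most $\sqrt{2np}$ on $L$. Since $\|(v,\xi)\|_p$ is at least a universal multiple of $\sqrt p\,\|v\|$, we obtain (6). The density of $\nu$ is at most $e^{C_2^2n/2}/\operatorname{vol}(L)\le C_3^n$. ∎

**Lemma 5.** *There is a universal $\varepsilon_0\in(0,1)$ such that the following holds. Let $p=\varepsilon_0n\ge2$ and $a=e\sqrt{2np}$. If $\theta\sim\nu$ is monotonically coupled with $X$, then*
$$\mathbf P\big((\theta,X)\le4a\big)\le2e^{-p}.$$

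*Proof.* Take $A$ from Lemma 3 with $\delta=e^{-p}$, and put $B=\{v\in L:h_A(v)\le4a\}$. The probability in question is at most $e^{-p}+\nu(B)$, so it suffices to show that $\nu(B)\le e^{-n}$.

Let $m=\mathbb E[X\mid X\in A]$. For $v\in L$, Hölder's inequality and (6) give
$$|(v,m)|\le\mu(A)^{-1/p}\sqrt{2np}\le a .$$
Hence $(v,x-m)\le5a$ for all $v\in B$ and $x\in A$. Set $\lambda=n/(5a)=1/(5e\sqrt{2\varepsilon_0})$ and
$$F_1(y)=C_1^{-n}\rho(m+y)\mathbf 1_A(m+y),\qquad F_2(y')=e^{-n}\mathbf 1_{\lambda B}(y').$$
The function $F_1$ has barycentre $0$, and $F_1\le1$ by (A6). Whenever $F_1(y)F_2(y')\ne0$, we have $(y,y')\le n$. Therefore $F_1(y)F_2(y')\le e^{-(y,y')}$ everywhere.

The functional Santaló inequality (A7) now gives
$$C_1^{-n}\mu(A)\,(\lambda/e)^n\operatorname{vol}(B)\le(2\pi)^n .$$
Since $\mu(A)\ge e^{-n}$, it follows that $\nu(B)\le(2\pi e^2C_1C_3/\lambda)^n$. The constants $C_1,C_3$ do not depend on $p$. We may thus choose $\varepsilon_0$ so small that $\lambda\ge2\pi e^3C_1C_3$. ∎

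*Proof of Theorem 4.* Put $\omega=\min\{\varepsilon_0/2,\ e\sqrt{2\varepsilon_0}/C_2\}$. If $\varepsilon_0n<2$, the asserted lower bound is negative and there is nothing to prove. Otherwise take $p,a,\nu$ as in Lemma 5. Let $T$ be the monotone map from $\mu$ to $\nu$, and put $\theta_i=T(X_i)$ and $U=T/\|T\|$. On the $\mu$-null set where this is undefined, choose $U$ arbitrarily.

Write $\Delta=\exp(-\varepsilon_0n/(1+d^2))\ge e^{-p}$. We exclude three kinds of events.

1. By Lemma 5, $(\theta_i,X_i)\le4a$ has probability at most $2\Delta$.
2. For $j\ne i$, the vector $\theta_i\in L$ is independent of $X_j$. By (6) and Markov's inequality, $(\theta_i,X_j)>a$ has probability at most $e^{-p}\le\Delta$.
3. Let $K$ be $-K_i$ or $K_j$, $j\ne i$. By (A8),
$$\mathbb Eh_K(\theta_i)\le\mathbb Eh_K(\xi)=\mathbb E\|\xi\|\,W(K)\le\omega\sqrt n\le \frac a{2\sqrt n}.$$
By (A8) again, $h_K(\theta_i)>a/\sqrt n$ has probability at most $\exp(-a^2/(8nd^2))\le\Delta$. If $d=0$, this event is empty.

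The total excluded probability is at most $(3N+2N(N-1))\Delta\le3N^2\Delta$. Outside these events, for all $i\ne j$, $x'\in S_i$ and $z'\in S_j$,
$$(\theta_i,x'-z')\ge\frac{(\theta_i,X_i)-(\theta_i,X_j)}{\sqrt n}-h_{-K_i}(\theta_i)-h_{K_j}(\theta_i)\ge\frac a{\sqrt n}.$$
Dividing by $\|\theta_i\|\le C_2\sqrt n$ gives a gap of at least $a/(C_2n)\ge\omega$. ∎

For long granules, the order $n/d^2$ of $\ln N$ is optimal for every individual distribution.

**Proposition 1.** *Fix $d\ge10$, and let the centres be independent with any isotropic law. For large $n$ there are $N\le1+n\exp(25n/d^2)$ shapes with parameters $(d,d/\sqrt n)$ such that $S_1$ lies in the convex hull of the other granules with probability at least $3/4-o(1)$.*

*Proof.* By (A4), there are $m\le(1-25/d^2)^{-n/2}$ unit vectors $v_l$ such that every unit $u$ has $(u,v_l)\ge4/d$ for some $l$. Here $m\le\exp(25n/d^2)$ and $m\le(4/3)^{n/2}$. Take $K_1=\{0\}$ and, for each $l$, a group of $n$ granules with shape $[-dv_l,dv_l]$.

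By Markov's inequality, $\mathbf P(\|X_j\|>2\sqrt n)\le1/4$. So, with probability at least $3/4-m4^{-n}$, the ball $2\mathbb B_n$ contains $S_1$ and a centre from every group. The union of the other granules then has support function at least $4-2=2$ on the whole sphere. Its convex hull contains $2\mathbb B_n$, and hence $S_1$. ∎

## 4. Conclusions

Radius and mean width determine the worst-case separability of granules. Theorem 1 extends the main separation theorem of [1] to all shapes and gives its optimal exponent. Theorems 2 and 3 identify the best asymptotic gap that any hyperplane can guarantee under (1), and attain it by a one-shot rule. Corollary 1 characterises the distributions in a ball that allow separation of shapes with radius bound at least one, except in the boundary case $w+w_0=R$. Theorem 4 extends exponential one-shot separability of log-concave samples from points to granules.

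## 5. Discussion

The transport discriminant can be viewed as Fisher's construction with a nonlinear whitening, which makes the whole distribution of directions uniform. It requires knowledge of the distribution of centres. Theorem 3(d) shows that no fixed function of the centre alone can improve on Fisher's worst-case gap.

We have not studied how to estimate the transport map from a finite sample. The lower bounds in [4] suggest that this is expensive without structural assumptions. The constant $\omega$ has not been optimised, and the exact exponent for the log-concave class is not determined here.

## Appendix A. Results Used in the Proofs

**(A1) Caps.** For $0<c\le1$,
$$\frac{c^{n-1}}{2n}\le\sigma(\operatorname{Cap}(v,c))\le \frac{c^{n-1}}2 .$$
Indeed, the area of a cap lies between the areas of its flat base and of the hemisphere on that base, and $V_n\le2V_{n-1}$.

**(A2) Concentration on the sphere** [16]. If $A$ is closed and $\sigma(A)\ge1/2$, the points at geodesic distance greater than $\arccos c$ from $A$ have measure at most $\sigma(\operatorname{Cap}(v,c))$. An $\ell$-Lipschitz function $F$ has variance at most $\ell^2/(n-1)$ and satisfies $\sigma\{F>\int F\,d\sigma+\ell\eta\}\le e^{-(n-1)\eta^2/2}$ for $\eta>0$.

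**(A3) Urysohn's inequality** [17]. Every non-empty compact set $A$ satisfies $\operatorname{vol}(A)\le V_nW(A)^n$.

**(A4) Coverings** [18]. For fixed $0<c_1<c_0\le1$, a Euclidean ball of radius $c_0$ can be covered by $(c_0/c_1)^ne^{o(n)}$ balls of radius $c_1$.

Consequently, this many caps of base radius $c_1$ cover $\operatorname{Cap}(v,c_0)$, or the whole sphere if $c_0=1$. To see this, note that the set to be covered lies in a ball of radius $c_0$. Moreover, if $\|u\|=1$ and $\|u-y\|\le c_1$, then $y\ne0$ and
$$\Big(u,\frac y{\|y\|}\Big)\ge\frac{1-c_1^2+\|y\|^2}{2\|y\|}\ge\sqrt{1-c_1^2}.$$

**(A5) Monotone transport** [11]. Any two Borel probability measures on $\mathbb R^n$ have a coupling supported on the subdifferential of a proper lower semicontinuous convex function. If the first measure has a density, the coupling is given by the gradient of that function.

**(A6) Log-concave measures.** An isotropic log-concave density is at most $C_1^n$. This is the slicing theorem [19] in its equivalent form for densities [17]. If $Y$ is isotropic and log-concave and $2\le p\le n$, the body $Z_p(Y)$ with support function $v\mapsto\|(v,Y)\|_p$ satisfies $\operatorname{vol}(Z_p(Y))^{1/n}\le C'\sqrt{p/n}$, with $C'$ universal [17,20].

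**(A7) Polarity.** An origin-symmetric convex body $Z$ and its polar satisfy $\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)\ge(c'/n)^n$, with $c'>0$ universal [21]. If non-negative Borel functions satisfy $F_1(y)F_2(y')\le e^{-(y,y')}$ for all $y,y'$, and $F_1$ has barycentre $0$, then $\int F_1\int F_2\le(2\pi)^n$ [22].

**(A8) Conditioned Gaussian measures** [23,24]. Let $\nu$ be the law of a standard Gaussian vector $\xi$ conditioned on an origin-symmetric convex body. For convex $F$ we have $\int F\,d\nu\le\mathbb EF(\xi)$. For $\ell$-Lipschitz $F$ and $t>0$ we have $\nu\{F>\int F\,d\nu+t\}\le e^{-t^2/(2\ell^2)}$.
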